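\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Fu}{\mathbb{F}_u}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Zi}{\mathbb{Z}[\mathrm{i}]}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\etaev}{\eta_{\mathrm{ev}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Attainable backward errors for multiple eigenpairs in delay and polynomial eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the backward error of $p$ eigenpairs can be when they are stored in floating point with unit roundoff $u$, and one perturbation of the coefficients must account for all of them. The lower bounds hold for every algorithm. For an explicit delay problem with Hermitian coefficients, of any size $n\ge2$, every floating-point approximation of $p\ge13$ specified simple eigenpairs has backward error at least $c\,u^{24/(p-12)}$. Conversely, an error $O(u^{1/(p-1)})$ is attainable for any problem in split form, if $p\ge3$, $n\ge 2p^3$, and the approximate eigenvalues are separated and individually backward stable. For the delay problem in large dimension, the optimal exponent is therefore of order $1/p$. The worst-case exponent tends to zero for every split form made of at least three independent exponential polynomials with algebraic frequencies, unless all their ratios are rational functions. For matrix polynomials an error $O(\sqrt u)$ is attainable for all eigenpairs at once. We prove that the exponent $1/2$ is optimal as $n\to\infty$, already for the standard eigenvalue problem. The constants in the lower bounds depend on the dimension.
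\end{abstract}

\textbf{MSC Class}: 65H17, 65F15, 65G50, 11J81.

\section{Introduction}

Let $F_1,\ldots,F_k$ be complex $n\times n$ matrices and $f_1,\ldots,f_k$ scalar functions. An eigenpair of the function in \emph{split form}
\begin{equation}\label{eq:split}
F(\lambda)=f_1(\lambda)F_1+\ldots+f_k(\lambda)F_k
\end{equation}
is a solution of $F(\lambda)v=0$ with $v\neq0$. Monomials give the polynomial eigenvalue problem, and $(f_1,f_2,f_3)=(1,\lambda,e^{-\lambda})$ gives the \emph{delay eigenvalue problem}. See \cite{GutTiss} for a survey.

The backward error of one approximate eigenpair is a scaled residual \cite{Tisseur,GutTiss}. It is more demanding to ask that several pairs be exact for the same nearby problem. This requirement was studied for matrices by Tisseur \cite{TisseurChart}, and for eigenvalues of analytic matrix functions by Karow, Kressner and Mengi \cite{KKM}. For \eqref{eq:split}, Gnazzo and Robol \cite{GR} consider
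\begin{equation}\label{eq:eta}
\eta:=\min\Big\{\|[\delta F_1,\ldots,\delta F_k]\|_F\ \Big|\ \sum_{j=1}^k f_j(\hat\lambda_i)(F_j+\delta F_j)\hat v_i=0,\ 1\le i\le p\Big\}.
\end{equation}
They give a formula for $\eta$, and bound it by the residual divided by a singular value of a Khatri--Rao product. They also warn that small individual errors need not make $\eta$ small.

To judge an eigensolver by $\eta$, one needs to know what a perfect solver could achieve. For the \emph{eigenvalues} of a matrix polynomial the benchmark is the unit roundoff $u$, and it is met by linearization methods \cite{Aurentz,DLPV}. For a full set of eigenpairs of a matrix, an error $O(\sqrt u)$ can be reached by first perturbing the matrix so that its eigenvectors become better conditioned. This idea is due to Davies \cite{Davies}, and the required estimate was proved by Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}.

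The dependence of that estimate on the size of the perturbation is essentially sharp \cite[Proposition 4.1]{BKMS}. This limits one way of bounding the error, but not the error itself, because a solver may choose its output more carefully than by rounding. The closest lower bound we know is Shah's \cite[Proposition 1.1]{Shah}: diagonalizing a Hermitian matrix with backward error $\varepsilon$ takes $\log_2(1/\varepsilon)+\frac12\log_2n-2$ bits. A precision of $\log_2(1/\varepsilon)+O(\log n)$ bits is described as the gold standard for general diagonalization in \cite[Section 3.2]{Simons}. We know of no earlier result on the attainable value of $\eta$ for nonpolynomial problems.

This work makes three contributions.
\begin{enumerate}
\item We show that delay problems admit no backward stable computation of multiple eigenpairs, however large $n$ is compared with $p$. For an explicit example and $p\ge13$, every floating-point output has $\eta\ge c\,u^{24/(p-12)}$. With fixed-point eigenvectors and $p\ge3$ the bound is $c\,u^{4/(p-2)}$. It then applies to every problem $\lambda I-A-be^{-\lambda}I$ with $b\ne0$, at the eigenvalues generated by a simple eigenvalue of $A$. Both are cases of Theorem~\ref{thm:lower}, which treats exponential polynomials with algebraic frequencies.
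\item We show that the order $1/p$ of the exponent is correct. Take any split form with $n\ge2p^3$, and $p\ge3$ separated approximate eigenvalues with individual backward errors at most $u$. Then suitable floating-point vectors give $\eta=O(u^{1/(p-1)})$ (Theorem~\ref{thm:upper}). This also bounds the backward error of a set of eigenvalues by the individual ones, and for that bound the exponent $1/(p-1)$ is exactly optimal.
\item We show that for matrix polynomials the optimal worst-case exponent tends to $1/2$ as $n\to\infty$. The upper bound adapts \cite{BKMS}, and the new part is the lower bound (Theorem~\ref{thm:sqrt}). It implies that diagonalizing general matrices with backward error $\varepsilon$ requires $(2-O(n^{-1/3}))\log_2(1/\varepsilon)-O_n(1)$ bits, so the standard quoted above cannot be met.
\end{enumerate}
The lower bounds come from number theory. In our examples the eigenvector matrix of every nearby problem has very small minors, while a floating-point matrix is nearly an integer matrix.

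Section~\ref{sec:prelim} fixes the notation and the number format. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds for nonlinear problems, and Section~\ref{sec:poly} deals with matrix polynomials.

\section{Backward errors in floating point}\label{sec:prelim}

\subsection{Backward errors for eigenpairs and for eigenvalues}

We write $\bF=[F_1,\ldots,F_k]$ and $f=(f_1,\ldots,f_k)^T$. Norms without a subscript are Euclidean or spectral. Let
\[
X:=[f(\hat\lambda_1)\otimes\hat v_1,\ \ldots,\ f(\hat\lambda_p)\otimes\hat v_p].
\]
The constraints in \eqref{eq:eta} read $(\bF+\delta\bF)X=0$, and therefore \cite[Theorem 2.3]{GR}
\begin{equation}\label{eq:formula}
\eta=\|\bF XX^\dagger\|_F\le\sqrt p\,\max_{Xc\neq0}\frac{\|\bF Xc\|}{\|Xc\|}.
\end{equation}
Scaling the columns of $X$ does not change $\eta$. We denote by $\etaev$ the backward error of the eigenvalues alone, which is the minimum of $\eta$ over all nonzero $\hat v_i$. For a single eigenvalue it equals $\sigma_{\min}(F(\hat\lambda))/\|f(\hat\lambda)\|$.

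\subsection{Floating-point vectors}

\begin{definition}
Let $u=2^{-t}$, with $t$ a positive integer. The set $\Fu$ consists of the complex numbers whose real and imaginary parts each have the form $m2^e$, with $m,e\in\mathbb Z$ and $|m|\le1/u$. A \emph{fixed-point vector} is a scalar multiple of a vector in $\Zi^n$ with entries of modulus at most $1/u$.
\end{definition}

The exponents in $\Fu$ are unrestricted, and rounding to $\Fu$ has relative error at most $u$. We call a vector \emph{oblique} if its entries are nonzero and their arguments are pairwise distinct modulo $\pi/2$.

\begin{lemma}\label{lem:integer}
Let $w\in\C^n$ be oblique, $n\ge2$. There are $\kappa,C>0$, depending only on $w$, with the following property. If $v\in\Fu^n$ has the form $v=\gamma w'$, with $\gamma\ne0$ and $\|w'-w\|\le\kappa$, then some vector $2^ev$, $e\in\mathbb Z$, has norm at most $C/u$ and at most one entry outside $\Zi$.
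\end{lemma}

\begin{proof}
For $|\zeta|=1$, at most one entry of $\zeta w$ lies on a coordinate axis. By compactness there is $\kappa>0$ such that, for every such $\zeta$, all entries but one have real and imaginary parts of modulus at least $2\kappa$. The same then holds for $v$ with the bound $\kappa|\gamma|$.

If $|m2^e|\ge\kappa|\gamma|$ and $|m|\le1/u$, then $2^e\ge u\kappa|\gamma|$. Thus all these parts are integer multiples of the least power of two $2^{e_0}\ge u\kappa|\gamma|$. Finally, $\|2^{-e_0}v\|\le(\|w\|+\kappa)/(u\kappa)$.
\end{proof}

\section{Lower bounds for problems with exponential terms}\label{sec:lower}

In this section the $f_j$ are linearly independent functions of the form
\begin{equation}\label{eq:exppoly}
f_j(\lambda)=\sum_{b=1}^s q_{jb}(\lambda)e^{\tau_b\lambda},
\end{equation}
where the $q_{jb}$ are complex polynomials and the $\tau_b$ are distinct algebraic numbers, each of which occurs in some $f_j$. This covers every delay equation with rational delays. Set
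\[
d_b:=\max_j\deg q_{jb},\qquad K:=\sum_{b=1}^sd_b+\frac{s(s-1)}2 .
\]
Then $F(\lambda)=\sum_bP_b(\lambda)e^{\tau_b\lambda}$ for matrix polynomials $P_b$. We call $F$ \emph{nondegenerate} if the coefficient of $\lambda^{d_b}$ in $P_b$ is invertible for every $b$. This is an open condition on $\bF$. For the delay problem $K=2$, and nondegeneracy means that $F_2$ and $F_3$ are invertible.

\subsection{Exact eigenpairs with algebraic entries}

In the next lemma the coefficients of $F$ are arbitrary complex matrices. This allows us to apply it to an unknown perturbed problem.

\begin{lemma}\label{lem:zero}
Let $F$ be nondegenerate, and let $(\lambda_i,v_i)$, $i=1,\ldots,p$, be exact eigenpairs. Assume that the $\lambda_i$ are distinct algebraic numbers and that the $v_i$ have algebraic entries. Then
\[
p\le K\rank[v_1,\ldots,v_p].
\]
\end{lemma}

\begin{proof}
We first construct a derivation $\partial$ of the field $\C$ such that
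\begin{equation}\label{eq:derivation}
\partial\alpha=0,\qquad\partial e^\alpha=\alpha e^\alpha\qquad\text{for every algebraic }\alpha.
\end{equation}
The Lindemann--Weierstrass theorem \cite[Theorem 1.4]{Baker} says that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. Take a $\mathbb Q$-basis $(\alpha_\nu)$ of the algebraic numbers, and complete $(e^{\alpha_\nu})$ to a transcendence basis of $\C$. Put $\partial e^{\alpha_\nu}=\alpha_\nu e^{\alpha_\nu}$, and $\partial=0$ on the rest of this basis. In characteristic zero a derivation extends uniquely to algebraic extensions. Hence $\partial$ is defined on $\C$, and it vanishes on algebraic numbers. If $N\alpha=\sum m_\nu\alpha_\nu$ with integers $N\neq0$ and $m_\nu$, the logarithmic derivative of $(e^\alpha)^N=\prod(e^{\alpha_\nu})^{m_\nu}$ gives \eqref{eq:derivation}.

Let $r$ be the rank. Write $v_i=Uz_i$, where $U$ consists of $r$ independent vectors among the $v_i$, so that the $z_i$ are algebraic. For a generic $W\in\C^{r\times n}$, each $Q_b:=WP_bU$ has an invertible coefficient $C_b$ at $\lambda^{d_b}$. Let $\partial$ act on polynomials coefficientwise, and define
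\[
Q_{jb}:=(\partial+\tau_b\lambda)^jQ_b=\tau_b^jC_b\lambda^{d_b+j}+\text{terms of lower degree}.
\]
Applying $\partial$ repeatedly to $WF(\lambda_i)Uz_i=0$ gives
\[
\sum_{b=1}^sQ_{jb}(\lambda_i)\,e^{\tau_b\lambda_i}z_i=0,\qquad j=0,\ldots,s-1 .
\]
Thus the $sr\times sr$ matrix polynomial $[Q_{jb}]_{j,b}$ is singular at every $\lambda_i$. Its determinant has degree exactly $rK$, because the Vandermonde matrix $[\tau_b^j]$ and the $C_b$ are invertible.
\end{proof}

Differentiating a relation among exponentials until it gives a square system is a classical step in transcendence proofs \cite{Siegel}. The lemma already restricts $\eta$ when $p$ is large compared with $n$.

\begin{corollary}\label{cor:many}
Let $F(\lambda)=F_1+\lambda F_2+e^{-\lambda}F_3$, and let $\hat\lambda_1,\ldots,\hat\lambda_p\in\Fu$ be distinct. The following hold for every $u$.
\begin{itemize}
\item If $\hat v_i\in\Fu^n\setminus\{0\}$ and $p>2\rank[\hat v_1,\ldots,\hat v_p]$, in particular if $p>2n$, then $\eta\ge\min\{\sigma_{\min}(F_2),\sigma_{\min}(F_3)\}$.
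\item If $p>n(n+1)$, then $\etaev$ equals the distance from $F$ to the nearest delay problem whose determinant vanishes identically.
\end{itemize}
\end{corollary}

\begin{proof}
A perturbation smaller than the first bound leaves $F$ nondegenerate, so Lemma~\ref{lem:zero} applies. For the second claim, the determinant of a delay problem is $\sum_{b=0}^nq_b(\lambda)e^{-b\lambda}$ with $\deg q_b\le n-b$. If it is not identically zero, apply the lemma to this scalar function with its actual frequencies and degrees. It has at most $n(n+1)$ algebraic zeros.
\end{proof}

\subsection{Eigenvectors of nearby problems}\label{subsec:nearby}

In applications $p$ is usually much smaller than $n$. To reach this range, let $k\ge3$, $n\ge2$, and consider nondegenerate problems
\begin{equation}\label{eq:family}
F(\lambda)=h(\lambda)I+\ell(\lambda)L .
\end{equation}
Here $h,\ell$ are independent linear combinations of the $f_j$, and $0$ is a simple eigenvalue of $L$ with unit eigenvector $w$. Every zero of $h$ is an eigenvalue of $F$. Let $3r_0$ be the least modulus of a nonzero eigenvalue of $L$.

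A change of basis in the span of the $f_j$ changes $\eta$ by at most a constant factor, so we assume $f_1=h$ and $f_2=\ell$. Put $y:=h/\ell$ and $x:=(f_3,\ldots,f_k)/\ell$. Given $R\ge1$, we call $\hat\lambda$ \emph{admissible} if
\[
\ell(\hat\lambda)\ne0,\qquad|y(\hat\lambda)|\le r_0,\qquad\|x(\hat\lambda)\|\le R .
\]
Given finitely many zeros of $h$ at which $\ell\neq0$, all points near them are admissible for a suitable $R$. In the rest of this section, constants depend only on the split form, $F$ and $R$.

\begin{lemma}\label{lem:analytic}
There are $\varepsilon_0,c_1,C>0$ with the following property. Suppose that $\eta\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$, for pairs $(\hat\lambda_i,\hat v_i)$ with admissible $\hat\lambda_i$. Write $x_i=x(\hat\lambda_i)$ and $y_i=y(\hat\lambda_i)$. Then there are functions $\mu(x)\in\C$ and $w(x)\in\C^n$, holomorphic for $\|x\|\le c_1/\varepsilon$, such that
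\[
|\mu(x)|\le2r_0,\qquad\|w(x)-w\|\le C\varepsilon(1+\|x\|)\le\tfrac12,
\]
and such that $y_i=-\mu(x_i)$ and $\hat v_i$ is a multiple of $w(x_i)$ for every $i$.
\end{lemma}

\begin{proof}
Let $\mathbf E=[E_1,\ldots,E_k]$ be an optimal perturbation. Dividing the perturbed equation by $\ell(\hat\lambda_i)$ gives $M(x_i)\hat v_i=-y_i\hat v_i$, where, for $x=(x^{(3)},\ldots,x^{(k)})$,
\[
M(x):=(I+E_1)^{-1}\Big(L+E_2+\sum_{j\ge3}x^{(j)}E_j\Big)=L+O\big(\varepsilon(1+\|x\|)\big).
\]
A matrix $M$ in a small fixed neighborhood of $L$ has exactly one eigenvalue in $|z|\le2r_0$, counted with multiplicity. This eigenvalue and its Riesz projector $\Pi(M)$ are holomorphic in $M$, and $\Pi(M)-\Pi(L)=O(\|M-L\|)$. Let $\mu(x)$ be this eigenvalue of $M(x)$, and let $w(x):=\Pi(M(x))w$.
\end{proof}

List the monomials in $k-2$ variables by increasing degree, and let $\omega(\rho)$ be the sum of the degrees of the first $\rho$ of them. For $\rho\ge2$ set $\theta(\rho):=\rho/\omega(\rho)\le2$. At most $j^{k-2}$ monomials have degree below $j$. Hence
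\begin{equation}\label{eq:theta}
\theta(\rho)=O\big(\rho^{-1/(k-2)}\big),\qquad\text{and}\qquad\theta(\rho)=\frac2{\rho-1}\quad\text{if }k=3 .
\end{equation}
The next estimate is an interpolation determinant argument, as used by Laurent \cite{Laurent} and by Bombieri and Pila \cite{BP}.

\begin{lemma}\label{lem:minors}
In Lemma~\ref{lem:analytic}, assume that $T:=c_1/(R\varepsilon)\ge1$. Then every $\rho\times\rho$ minor of $[w(x_1),\ldots,w(x_p)]$ has modulus at most $2^\rho T^{-\omega(\rho)}$.
\end{lemma}

\begin{proof}
Let $\Delta(z)$ be the same minor of $[w(zx_1),\ldots,w(zx_p)]$. It is holomorphic for $|z|\le T$, and bounded there by $2^\rho$ by Hadamard's inequality. Insert the Taylor series $w(x)=\sum_\alpha w_\alpha x^\alpha$ in each column and expand by multilinearity. A term that uses the same multi-index in two columns vanishes. So $\Delta$ has a zero of order at least $\omega(\rho)$ at the origin, and the Schwarz lemma bounds $\Delta(1)$.
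\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $F$ be as in \eqref{eq:family}. There is $c>0$, independent of $u$ and $p$, such that
\[
\eta\ge c\,u^{\theta(\rho)}
\]
for all distinct admissible $\hat\lambda_1,\ldots,\hat\lambda_p\in\Fu$ and all nonzero $\hat v_1,\ldots,\hat v_p$, in each of the following cases.
\begin{enumerate}
\item[(a)] The $\hat v_i$ are fixed-point vectors, and $\rho:=\lceil p/K\rceil\ge2$.
\item[(b)] The $\hat v_i$ lie in $\Fu^n$, $L=I-ww^*$ with $w$ oblique, and $\rho:=\lceil p/(2K(K+1))\rceil\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\eta\le\varepsilon:=c\,u^{\theta(\rho)}$ with $c$ small, and let $\mathbf E$ be an optimal perturbation. The perturbed problem is nondegenerate, and Lemmas~\ref{lem:analytic} and~\ref{lem:minors} apply.

Rescale the eigenvectors to $v_i=\gamma_iw(x_i)$ with $|\gamma_i|\le C/u$, where $C\ge1$, as follows. In case (a) we arrange $v_i\in\Zi^n$. In case (b), Lemma~\ref{lem:integer} makes all entries Gaussian integers, except possibly a Gaussian rational in one row $a(i)$. We call the position $(a(i),i)$ \emph{exceptional}, choosing $a(i)$ arbitrarily if necessary.

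Let $V=[v_1,\ldots,v_p]$. By Lemma~\ref{lem:minors}, its $\rho\times\rho$ minors are bounded by
\[
\Big(\frac{2C}u\Big)^\rho\Big(\frac{R\varepsilon}{c_1}\Big)^{\omega(\rho)}
=(2C)^\rho\Big(\frac{Rc}{c_1}\Big)^{\omega(\rho)}<1,
\]
since $\rho\le2\omega(\rho)$ and $c$ is small. Consequently,
\begin{equation}\label{eq:vanish}
\text{every $\rho\times\rho$ submatrix of $V$ without exceptional positions is singular.}
\end{equation}
In case (a) there are no exceptional positions. Then $\rank V\le\rho-1$, and Lemma~\ref{lem:zero} gives the contradiction $p\le K(\rho-1)$.

Consider case (b), and let $q$ be the number of distinct rows $a(i)$. Deleting these rows and using \eqref{eq:vanish} shows that $\rank V\le q+\rho-1$. By Lemma~\ref{lem:zero},
\begin{equation}\label{eq:pq}
p\le K(q+\rho-1).
\end{equation}
We bound $q$ in two steps. We first change exceptional entries to obtain a matrix of low rank. We then show that the changed columns are eigenvectors of another nearby problem.

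\emph{Step 1.} Keep $q$ columns with distinct $a(i)$. Within them choose a nonsingular submatrix $V[\mathcal I,\mathcal J]$ without exceptional positions, of the largest possible order $r$. Then $1\le r\le\rho-1$. For this $\mathcal J$, choose $\mathcal I$ so that the determinant has the largest possible modulus. Discard the at most $r$ kept columns with $a(i)\in\mathcal I$, none of which is in $\mathcal J$. From now on $V$ consists of the remaining columns, of which there are at least $q-r$.

Let $\mathcal N$ be the set of rows outside $\mathcal I\cup a(\mathcal J)$. For $a\in\mathcal N$ define a row vector $\varphi_a$ by
\[
\varphi_av:=v[a]-V[a,\mathcal J]\,V[\mathcal I,\mathcal J]^{-1}v[\mathcal I].
\]
By Cramer's rule and the choice of $\mathcal I$, its entries have modulus at most $1$. Moreover,
\begin{equation}\label{eq:phi}
\varphi_av_i=0\quad\text{unless }a=a(i).
\end{equation}
For $i\in\mathcal J$ this is immediate. For any other $i$, a violation would make $V[\mathcal I\cup\{a\},\mathcal J\cup\{i\}]$ a larger nonsingular submatrix without exceptional positions.

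Set $V':=V-\sum_{a\in\mathcal N}e_a\varphi_aV$. Its rows in $\mathcal N$ are combinations of its rows in $\mathcal I$, so $\rank V'\le2r$. Its entries are algebraic.

\emph{Step 2.} Let $g_i:=(y_i,1,x_i)^T\in\C^k$, $X:=[g_i\otimes v_i]_i$ and $X':=[g_i\otimes v_i']_i$. The perturbed eigenvalue equation is
\[
(1+y_i)v_i=ww^*v_i-\mathbf E(g_i\otimes v_i).
\]
Applying $\varphi_a$ gives
\begin{equation}\label{eq:psi}
(1+y_i)\varphi_av_i=\psi_a(g_i\otimes v_i),\qquad
\psi_a:=(\varphi_aw)(e_2^T\otimes w^*)-\varphi_a\mathbf E .
\end{equation}
For $j\in\mathcal J$ we have $\varphi_aw=\varphi_a(w-w(x_j))=O(\varepsilon)$. Hence $\|\psi_a\|=O(\varepsilon)$. By \eqref{eq:phi} and \eqref{eq:psi},
\[
X'=(I-\Theta)X,\qquad
\Theta:=\sum_{i:\,a(i)\in\mathcal N}\frac{(g_i\otimes e_{a(i)})\,\psi_{a(i)}}{1+y_i}.
\]
The sum has at most $n$ terms and $|y_i|\le r_0=1/3$, so $\|\Theta\|=O(\varepsilon)$. In particular, the $v_i'$ are nonzero.

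The coefficients $(\bF+\mathbf E)(I-\Theta)^{-1}=\bF+O(\varepsilon)$ define a nondegenerate problem with exact eigenpairs $(\hat\lambda_i,v_i')$. Lemma~\ref{lem:zero} gives $q-r\le2Kr$, and hence $q\le(2K+1)(\rho-1)$. With \eqref{eq:pq} we obtain $p\le2K(K+1)(\rho-1)$, which contradicts the choice of $\rho$.
\end{proof}

For example, let $F(\lambda)=\lambda I-A-be^{-\lambda}I$ with $b\ne0$, as in a discretized heat equation with delayed reaction. Let $a$ be a simple eigenvalue of $A$. Case (a), with $h=\lambda-a-be^{-\lambda}$, $\ell=1$ and $L=aI-A$, gives $\eta\ge c\,u^{4/(p-2)}$ near any $p\ge3$ zeros of $h$. An error $O(u)$ is thus impossible from $p=7$ on.

\begin{corollary}\label{cor:general}
Let $k\ge3$, let the $f_j$ be as in \eqref{eq:exppoly}, and suppose that some ratio $f_i/f_j$ is not a rational function. There are exponents $\theta_p=O(p^{-1/(k-2)})$, depending only on the split form, with the following property. For every $n\ge2$ there is a problem $F$ with distinct eigenvalues $z_1,z_2,\ldots$ such that, for each $p>2K(K+1)$, all floating-point pairs with $\hat\lambda_i$ in a small fixed neighborhood of $z_i$, $i\le p$, satisfy $\eta\ge c\,u^{\theta_p}$. Here $c>0$ is independent of $u$.
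\end{corollary}

\begin{proof}
Choose $\ell$ in the span of the $f_j$ with a nonzero coefficient at every $\lambda^{d_b}e^{\tau_b\lambda}$. Some $f_i/\ell$ is a transcendental meromorphic function. By Picard's theorem it takes every value, with at most two exceptions, infinitely often. So for all $a$ outside a countable set, $h:=f_i-a\ell$ has infinitely many zeros at which $\ell\ne0$, and $hI+\ell(I-ww^*)$ is nondegenerate. Take $w$ oblique and apply Theorem~\ref{thm:lower}(b) and \eqref{eq:theta}.
\end{proof}

\begin{remark}\label{rem:robust}
By \eqref{eq:formula}, $\eta$ is $1$-Lipschitz in $\bF$. Half the lower bound therefore holds for every problem within distance $\frac c2u^{\theta(\rho)}$ of $F$. If $\theta(\rho)<1$ and $u$ is small, this includes the problem with rounded coefficients. The bound also holds for the structured backward errors of \cite{GR}, which are at least $\eta$.
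\end{remark}

\section{Upper bounds for general split forms}\label{sec:upper}

\subsection{From individual to simultaneous backward errors}

The $f_j$ are now arbitrary functions. The next bound does not depend on the conditioning of $X$ at the exact eigenvectors, where $X$ may be rank deficient.

\begin{theorem}\label{thm:upper}
Let $\|\bF\|\le1$, $p\ge3$ and $n\ge2p^3$. Let $\hat\lambda_1,\ldots,\hat\lambda_p\in\C$ satisfy $f(\hat\lambda_i)\ne0$ and
\[
\sigma_{\min}(F(\hat\lambda_i))\le u\,\|f(\hat\lambda_i)\|,\qquad
\gamma:=\min_{i\ne j}\sin\angle\big(f(\hat\lambda_i),f(\hat\lambda_j)\big)>0 .
\]
Then there are nonzero $\hat v_1,\ldots,\hat v_p\in\Fu^n$ such that
\[
\etaev\le\eta\le33\,p^{3/2}\,\gamma^{-1}u^{1/(p-1)} .
\]
\end{theorem}

\begin{proof}
Set $\delta:=\gamma^{-1}(4p^3u)^{1/(p-1)}$. Since $(4p^3)^{1/(p-1)}\le11$, it suffices to obtain $\eta\le3p^{3/2}\delta$. By \eqref{eq:formula} we may assume $\delta<1$. The idea is to add to each eigenvector a chain of corrections that separates it from the others. Each link of the chain eliminates one other eigenvalue.

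Let $g_j:=f(\hat\lambda_j)/\|f(\hat\lambda_j)\|$ and $B_j:=\bF(g_j\otimes I)$, so that $\|B_j\|\le1$. Choose unit vectors $v_j$ with $\|B_jv_j\|\le u$. Call $j$ \emph{soft} if $B_j$ has at least $p$ singular values not exceeding $\delta$, and \emph{stiff} otherwise.

For stiff $j$, let $S_j$ be the pseudoinverse of $B_j$ with these singular values discarded, and let $\mathcal U_j$ be the span of the discarded left singular vectors. Then $\dim\mathcal U_j<p$, and
\begin{equation}\label{eq:S}
B_jS_jz=z,\qquad\|z\|\le\|S_jz\|\le\|z\|/\delta\qquad\text{for }z\perp\mathcal U_j .
\end{equation}

\emph{Choice of the links.} For stiff $i$ and $1\le m\le p-2$ we choose orthonormal vectors $z_{im}$, and put $y_{im}:=S_iz_{im}/\|S_iz_{im}\|$ and $y_{i0}:=v_i$. We require, for all stiff $j$, $i'$ and all $0\le m'\le p-2$,
\begin{equation}\label{eq:orth}
z_{im}\perp\mathcal U_j,\qquad y_{im}^*v_j=0,\qquad
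y_{i'm'}^*S_jz_{im}=0\ \text{ if }(i',m')\ne(i,m).
\end{equation}
Choose the vectors one at a time. All requirements on a new vector are homogeneous linear equations. At most $2p^2$ of them involve the $\mathcal U_j$ and $v_j$, and at most $2p+1$ involve each earlier vector. Their number is at most $2p^2+(2p+1)p(p-2)<2p^3$, so the choice is possible.

For stiff $i$, list the other indices as $j_1,\ldots,j_{p-1}$. Choose unit row vectors $\ell_{im}\in\C^{1\times k}$ with $\ell_{im}g_{j_m}=0$ and $|\ell_{im}g_i|\ge\gamma$.

\emph{The stiff vectors.} For stiff $i,j$ and $1\le m\le p-2$ define
\[
c^j_{i1}:=\delta\,(\ell_{i1}g_j)(v_i^*v_j),\qquad
c^j_{i,m+1}:=\delta\,(\ell_{i,m+1}g_j)(y_{im}^*S_jz_{im})\,c^j_{im},
\]
and set
\[
w_j:=v_j+\sum_{i\text{ stiff}}\ \sum_{m=1}^{p-2}c^j_{im}S_jz_{im}.
\]
By \eqref{eq:S} and induction, $|c^j_{im}|\le\delta$. Hence $\|w_j\|\le p^2$. By \eqref{eq:orth},
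\begin{equation}\label{eq:c}
c^j_{im}=\delta\,(\ell_{im}\otimes y_{i,m-1}^*)(g_j\otimes w_j),\qquad1\le m\le p-1 .
\end{equation}
It follows that
\begin{equation}\label{eq:N}
B_jw_j=B_jv_j+\mathbf N(g_j\otimes w_j),\qquad
\mathbf N:=\delta\sum_{i\text{ stiff}}\ \sum_{m=1}^{p-2}z_{im}(\ell_{im}\otimes y_{i,m-1}^*),
\end{equation}
where $\|\mathbf N\|\le p\delta$ because the $z_{im}$ are orthonormal.

The recursion gives $c^j_{i,p-1}=0$ for $j\ne i$, and $|c^i_{i,p-1}|\ge(\gamma\delta)^{p-1}$. By \eqref{eq:c} with $m=p-1$, the matrix with columns $g_j\otimes w_j$, $j$ stiff, therefore has smallest singular value at least
\[
\sigma:=\frac{(\gamma\delta)^{p-1}}{\delta\sqrt p}=\frac{4p^{5/2}u}\delta\le1 .
\]

\emph{The soft vectors and rounding.} For each soft $j$ in turn, choose a unit vector $w_j$ with $\|B_jw_j\|\le\delta$ that is orthogonal to all vectors $w_i$ chosen so far. Let $X:=[g_j\otimes w_j]_{j=1}^p$. Its soft columns are orthonormal and orthogonal to its stiff columns. Thus $\sigma_{\min}(X)\ge\sigma$, and \eqref{eq:N} gives, for every $c\in\C^p$,
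\[
\|\bF Xc\|\le\sqrt p\,u\|c\|+2p\delta\|Xc\|\le(2p+\tfrac14)\,\delta\,\|Xc\|.
\]
Round $w_j$ to $\hat v_j$, and let $\hat X:=[g_j\otimes\hat v_j]_j$. Then $\|\hat X-X\|\le p^{5/2}u=\sigma\delta/4$. Hence $\|\hat Xc\|\ge\frac34\|Xc\|$, and
\[
\|\bF\hat Xc\|\le(2p+\tfrac12)\,\delta\,\|Xc\|\le3p\delta\,\|\hat Xc\|.
\]
The claim follows from \eqref{eq:formula}.
\end{proof}

\subsection{The attainable backward error for a delay problem}

Let $w\in\C^n$ be an oblique unit vector, $n\ge2$, for instance $w=n^{-1/2}(e^{\iu\pi b/(4n)})_{b=0}^{n-1}$. Consider
\begin{equation}\label{eq:delay}
F(\lambda)=(I-ww^*)+\lambda I-e^{-\lambda}I .
\end{equation}
The function $h(\lambda)=\lambda-e^{-\lambda}$ has infinitely many zeros, the values at $1$ of the branches of the Lambert function. They are simple zeros of $h$ and simple eigenvalues of $F$.

Fix $p$ of them, $z_1,\ldots,z_p$, and disjoint discs $\Omega_i$ centered at $z_i$ on which $|h|\le1/3$. Let $\eta_*(u)$ be the infimum of $\eta$ over all $\hat\lambda_i\in\Omega_i\cap\Fu$ and all nonzero $\hat v_i\in\Fu^n$.

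\begin{corollary}\label{cor:delay}
For problem \eqref{eq:delay} and all small $u$, the following hold with positive constants independent of $u$.
\begin{enumerate}
\item If $p\ge13$, then $\eta_*(u)\ge c\,u^{24/(p-12)}$.
\item If $p\ge3$ and $n\ge2p^3$, then $\eta_*(u)\le C\,u^{1/(p-1)}$.
\item If $p\ge3$, each of $z_1,\ldots,z_{p-1},z_p+u$ has backward error $O(u)$, but together they have $\etaev\ge c\,u^{1/(p-1)}$. Thus the exponent in the bound of Theorem~\ref{thm:upper} for $\etaev$ is optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:lower}(b) with $\ell=1$, $x=\lambda$, $K=2$ and $\rho=\lceil p/12\rceil$.

For the second, round the $z_i$. Their individual backward errors are $O(u)$, and $\gamma$ stays bounded away from zero. Apply Theorem~\ref{thm:upper} to a scalar multiple of $F$, with $u$ replaced by $2^ju$ for a fixed $j\ge0$.

For the third, let $\etaev\le\varepsilon$ with $\varepsilon>0$ small. Lemma~\ref{lem:analytic} gives $h(\hat\lambda_i)=-\mu(\hat\lambda_i)$, where $\mu$ is holomorphic and bounded by $2/3$ on $|x|\le c_1/\varepsilon$. Cauchy's formula for divided differences on this circle gives
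\[
\frac{|h(z_p+u)|}{\prod_{i<p}|z_p+u-z_i|}=\big|\mu[\hat\lambda_1,\ldots,\hat\lambda_p]\big|\le C\varepsilon^{p-1}.
\]
The left-hand side is at least a constant times $u$, because $h'(z_p)\ne0$.
\end{proof}

For large $n$, reaching $\eta\le\varepsilon$ on this problem thus takes $\Theta(p\log(1/\varepsilon))$ bits per entry as $\varepsilon\to0$.

\begin{remark}
The best vectors are not the most accurate ones. If every $\hat v_i$ is the rounding of the exact eigenvector $w$, Corollary~\ref{cor:many} gives $\eta\ge1$ for $p\ge3$, at every precision.
\end{remark}

\section{Polynomial eigenvalue problems}\label{sec:poly}

Let $f(\lambda)=(1,\lambda,\ldots,\lambda^d)^T$, with $d\ge1$ and $k=d+1$. We call $dn$ pairs a \emph{complete system} if $\rank X=dn$. For $d=1$ this includes every eigendecomposition $\hat V\hat\Lambda\hat V^{-1}$.

Suppose that a complete system is exact for a regular polynomial, that is, one whose determinant is not identically zero. The vectors attached to one eigenvalue are independent, and the determinant has degree at most $dn$. So each eigenvalue is listed exactly as often as its algebraic multiplicity.

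\subsection{An upper bound for all eigenpairs}

The deterioration with $p$ found above does not occur for polynomials. To see this we adapt the pseudospectral area argument of \cite{BKMS}. We use their Lemma 3.3: if $G$ is $n\times n$ with independent standard complex Gaussian entries, then for every matrix $M$ and all $\delta,t>0$,
\begin{equation}\label{eq:smallball}
\mathbb P\big[\sigma_{\min}(M+\delta G)<t\big]\le nt^2/\delta^2 .
\end{equation}

\begin{proposition}\label{prop:poly}
Let $\|\bF\|\le1$ and $\varepsilon:=36(kn)^{7/4}\sqrt u\le1$. Some regular polynomial within Frobenius distance $\varepsilon$ of $F$ has a complete system of exact eigenpairs with entries in $\Fu$.
\end{proposition}

\begin{proof}
Let $\delta:=12k^{5/4}n^{3/4}\sqrt u$ and $\mathbf Q:=\bF+\delta\mathbf G$, with $\mathbf G$ standard complex Gaussian. Almost surely $Q(\lambda)=\sum_{l=0}^d\lambda^lQ_l$ has $dn$ simple eigenvalues $\lambda_i$, with unit right and left eigenvectors $v_i$ and $w_i$. Near $\lambda_i$ we have $\sigma_{\min}(Q(z))\sim|w_i^*Q'(\lambda_i)v_i|\,|z-\lambda_i|$.

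Give $\C$ the probability density $\pi^{-1}(1+|z|^2)^{-2}$. As $t\to0$, the set where $\sigma_{\min}(Q(z))<t\|f(z)\|$ has measure at least
\[
(1-o(1))\,t^2\sum_i\kappa_i^2,\qquad
\kappa_i:=\frac{\|f(\lambda_i)\|}{(1+|\lambda_i|^2)\,|w_i^*Q'(\lambda_i)v_i|}.
\]
By \eqref{eq:smallball} its expected measure is at most $nt^2/\delta^2$. Fatou's lemma gives $\mathbb E\sum_i\kappa_i^2\le n/\delta^2$. So each of the inequalities
\[
\sum_i\kappa_i^2\le\frac{4n}{\delta^2},\qquad\|\mathbf G\|_F\le2n\sqrt k,\qquad\sigma_{\min}(Q_0)\ge\frac\delta{2\sqrt n}
\]
fails with probability at most $1/4$. Fix $\mathbf G$ satisfying all three. Then $\|\mathbf Q\|\le2$.

Let $q_i(z):=w_i^*Q(z)/(z-\lambda_i)$ if $|\lambda_i|\le1$, and $q_i(z):=\lambda_izw_i^*Q(z)/(z-\lambda_i)$ otherwise. This is a row polynomial of degree at most $d$. Each coefficient is a combination of the rows $w_i^*Q_l$ with weights of modulus at most $1$, so the coefficient vector has norm at most $2k$. Moreover, $q_i(\lambda_j)v_j=0$ for $j\ne i$, and $|q_i(\lambda_i)v_i|\ge\|f(\lambda_i)\|/(2\kappa_i)$. These rows give a left inverse of the matrix $X$ with columns $f(\lambda_i)\otimes v_i/\|f(\lambda_i)\|$, and show that $\|X^\dagger\|\le8k\sqrt n/\delta$.

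Rounding the $\lambda_i$ and $v_i$, with the column scalings unchanged, gives $\hat X$ with $\|\hat X-X\|_F\le2ku\sqrt{kn}$. Thus
\[
\nu:=\|\hat X-X\|_F\,\|X^\dagger\|\le\frac{16k^{5/2}nu}\delta=\frac\delta{9\sqrt n}<\frac12 .
\]
So $\hat X$ has full rank. By \eqref{eq:formula} and $\mathbf QX=0$, the rounded pairs are exact for a perturbation of $\mathbf Q$ of norm at most $4\nu<\sigma_{\min}(Q_0)$. The resulting polynomial is regular, and its distance from $F$ is at most $3n\sqrt k\,\delta=\varepsilon$.
\end{proof}

\subsection{Optimality of the square root}

\begin{theorem}\label{thm:sqrt}
Let $m,q,n$ be integers with $2\le m\le q\le n/2$, and let
\[
\alpha:=\Big(1-\frac1m\Big)\Big(1-\frac m{2q}\Big),\qquad\beta:=1+\alpha-\frac{2q}n .
\]
For every $d\ge1$ there is $c>0$, independent of $u$, with the following property. For every $u$ there is $A\in\C^{n\times n}$, with $\|A\|\le\sqrt2$, such that every complete system with $\hat v_i\in\Fu^n$ satisfies
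\[
\eta\ge c\,u^{1/\beta}\qquad\text{for }F(\lambda)=\lambda I-A .
\]
All $d+1$ coefficients may be perturbed, and the $\hat\lambda_i$ may be arbitrary complex numbers. If $m=q$, the matrix $A$ does not depend on $u$.
\end{theorem}

\begin{proof}
We use three small constants: $c_0$ is chosen first, then $c_2$, and finally $c$. Set $\varepsilon:=c\,u^{1/\beta}$ and $r:=(\varepsilon/c_0)^{1/m}$. Both are small when $c$ is small.

\emph{The matrix.} Let $\vartheta:=2^{1/(2n)}e^{\iu\pi/(4n)}$ and $\vartheta_a:=\vartheta e^{2\pi\iu(a-1)/n}$, $a=1,\ldots,n$. These are the roots of $z^n-(1+\iu)$, which is irreducible over $\mathbb Q(\iu)$ by Eisenstein's criterion. Let $W:=[\vartheta_a^b]$, with $b=0,\ldots,n-1$. It is a Fourier matrix times a diagonal matrix, and its condition number is at most $\sqrt2$. The vector $W^{-1}e_1=n^{-1}(\vartheta^{-b})_b$ is oblique.

As in the classical construction of badly approximable linear forms \cite[Chapter II]{Schmidt}, we use that
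\begin{equation}\label{eq:norm}
\prod_{a=1}^n|(W\zeta)_a|\ge1\qquad\text{for }\zeta\in\Zi^n\setminus\{0\}.
\end{equation}
Indeed, the product of the $(W\zeta)_a$ is the norm over $\mathbb Q(\iu)$ of a nonzero algebraic integer.

Let $T$ be the $q\times q$ matrix whose only nonzero entries are $T_{j,j+1}=1$ for $j<m$ and $T_{j,j+1}=r$ for $m\le j<q$. Define
\[
A:=W^{-1}\diag(T,I_{n-q})\,W .
\]
With $D:=\diag(r^{\min(j,m)-1})_{j=1}^q$ we have $D^{-1}TD=rJ$, where $J$ is the nilpotent Jordan block. Also $\det D=r^{mq\alpha}$.

\emph{Reduction to a matrix.} Suppose that a complete system is exact for $\lambda I-A+\sum_{j=0}^d\lambda^jE_j$, where $\|[E_0,\ldots,E_d]\|_F\le\varepsilon$. The map $Z\mapsto A-\sum_jE_jZ^j$ is a contraction near $A$, so it has a fixed point $Z=A+O(\varepsilon)$. The perturbed polynomial equals
\[
\Big(I+\sum_{j=1}^dE_j\sum_{l<j}\lambda^{j-1-l}Z^l\Big)(\lambda I-Z).
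\]
It is therefore regular, and in $|\lambda|\le1/2$ it has the eigenvalues, multiplicities and eigenvectors of $Z$.

The resolvent of $A$ on $|\lambda|=1/2$ is bounded uniformly in $r$. Hence the Riesz projector of $WZW^{-1}$ for this disc is $\diag(I_q,0)+O(\varepsilon)$. Let $\mathcal X$ be the corresponding $q$-dimensional invariant subspace of $Z$. Then
\begin{equation}\label{eq:graph}
W\xi=\begin{bmatrix}x\\x'\end{bmatrix},\quad x\in\C^q,\quad\|x'\|\le C\varepsilon\|x\|\qquad\text{for all }\xi\in\mathcal X .
\end{equation}
By completeness, $q$ of the $\hat v_i$ form a basis $\xi_1,\ldots,\xi_q$ of $\mathcal X$ made of eigenvectors of $Z$.

\emph{The eigenvectors are graded.} Write the upper block of $W\xi_i$ as $x_i=Dy_i$. From $\|(T-\hat\lambda_iI)x_i\|\le C\varepsilon\|x_i\|$ we get
\[
\|(J-r^{-1}\hat\lambda_iI)y_i\|\le C\varepsilon r^{-m}\|y_i\|=Cc_0\|y_i\|.
\]
The only eigendirection of $J$ is $e_1$. By compactness, if $c_0$ is small, the first entry of $y_i$ is its largest in modulus. So $\xi_i$ is a multiple of $W^{-1}e_1+O(r)$.

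By Lemma~\ref{lem:integer} we may scale $\xi_i$ so that $\|\xi_i\|\le C/u$ and all its entries lie in $\Zi$, except possibly one entry $t_i$ in row $a(i)$. The entries of $y_i$ are then $O(1/u)$. The matrix $Y:=[x_1,\ldots,x_q]$ is invertible by \eqref{eq:graph}, and
\begin{equation}\label{eq:detY}
|\det Y|^{1/q}\le Cu^{-1}(\det D)^{1/q}\le C'u^{-1}\varepsilon^\alpha .
\end{equation}

\emph{A short integer combination.} Put $B:=c_2\varepsilon^{q/n-1}$ and $\tau:=\varepsilon B<1$. By \eqref{eq:detY},
\[
\frac{|\det Y|^{1/q}}{B\tau}\le\frac{C'\varepsilon^\beta}{c_2^2u}=\frac{C'c^\beta}{c_2^2}\le\frac12
\]
for small $c$. The set of $(z,z')\in\C^q\times\C^q$ with
\[
\|Yz\|_\infty\le B,\qquad|t_iz_i-z_i'|\le\tau\quad(i=1,\ldots,q)
\]
is a symmetric convex body of real dimension $4q$. Its volume is $(\pi B\tau)^{2q}/|\det Y|^2>2^{4q}$. By Minkowski's theorem it contains a nonzero point with coordinates in $\Zi$. Since $\tau<1$, this point has $z\ne0$. Define
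\[
\xi:=\sum_iz_i\xi_i\in\mathcal X\setminus\{0\},\qquad
\zeta:=\xi-\sum_i(t_iz_i-z_i')\,e_{a(i)}\in\Zi^n .
\]
By \eqref{eq:graph}, the first $q$ entries of $W\zeta$ are $O(B)$ and the others are $O(\varepsilon B)$. Their product is $O(B^n\varepsilon^{n-q})=O(c_2^n)$. For small $c_2$, inequality \eqref{eq:norm} forces $\zeta=0$. Thus $\xi$ has at least $n-q\ge q$ zero entries.

On the other hand, a nonzero vector in $W^{-1}(\C^q\oplus0)$ has entries $\vartheta^{-b}\chi(e^{-2\pi\iu b/n})$, for a nonzero polynomial $\chi$ of degree less than $q$. It has fewer than $q$ zero entries. By compactness, the unit vectors with at least $q$ zero entries stay a fixed positive distance from this subspace. For small $\varepsilon$ this contradicts \eqref{eq:graph}.
\end{proof}

\begin{corollary}\label{cor:bits}
Let $m:=\lfloor n^{1/3}\rfloor\ge2$ and $0<\varepsilon<1$. Suppose that every $A\in\C^{n\times n}$ with $\|A\|\le1$ admits an invertible $\hat V\in\Fu^{n\times n}$ and a diagonal $\hat\Lambda$ with $\|A-\hat V\hat\Lambda\hat V^{-1}\|\le\varepsilon$. Then
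\[
\log_2(1/u)\ge\Big(2-\frac7{2m}\Big)\log_2(1/\varepsilon)-C_n ,
\]
where $C_n$ depends only on $n$.
\end{corollary}

\begin{proof}
Take $d=1$ and $q=m^2$ in Theorem~\ref{thm:sqrt}, so that $\beta\ge2-7/(2m)$. Apply the hypothesis to $A/\sqrt2$, and use $\eta\le\|A-\hat V\hat\Lambda\hat V^{-1}\|_F$.
\end{proof}

The choice $m=q=2$ gives $\beta=5/4-4/n$. So for every $n\ge17$ there is one explicit matrix that has no floating-point eigendecomposition with backward error $O(u)$ as $u\to0$. As in Remark~\ref{rem:robust}, whenever $\beta>1$ and $u$ is small, the bounds persist after $A$ is rounded.

\section*{Conclusions}

The unit roundoff is not an attainable worst-case benchmark for the backward error of several eigenpairs. For matrix polynomials the attainable exponent is at least $1/2$, and it tends to $1/2$ as the dimension grows. For $p$ separated eigenvalues of a large delay problem it is of order $1/p$. A large value of $\eta$ may therefore be forced by the storage format, even when the solver makes no other error.

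Our bounds describe the dependence on $u$, and we have not optimized their constants. Three questions remain open: the constant in the exponent $\Theta(1/p)$, the least dimension for which Theorem~\ref{thm:upper} holds, and the exact rate for split forms with more than three terms.

\end{document}
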